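# Exact Approximation Threshold of Penalized Single-Group Sparse Multicast Beamforming in Cache-Enabled C-RAN

Claude

*Autonomous unpublished manuscript*

***Abstract*— A scalable way to design base-station clusters and multicast beamformers in a cloud radio access network (C-RAN) is to replace the quality-of-service constraints by a quadratic penalty and seek a critical point. This paper asks how close to the optimum of the penalized problem a polynomial-time algorithm can come, and whether caching helps. For one multicast group and worst-case channels, the answer is exact. It depends on a normalized penalty parameter $\kappa>1$ and on the fraction $\beta$ of the channel Gram matrix covered by the base stations that cache the content. An explicit ratio $\Theta(\kappa,\beta)$ is achieved, up to any $\varepsilon>0$, by a randomized algorithm that never uses the backhaul, and every smaller constant ratio is NP-hard. Without caches, $\Theta=\kappa$, which is the guarantee obtained by transmitting nothing. With caches, $\Theta\sim\sqrt{2\kappa/(3\beta)}$ as $\beta\kappa\to\infty$, and every second-order stationary point of an explicit smooth potential has ratio at most $1+\sqrt{2\kappa/(3\beta)}$. For two interfering groups with a fixed SINR target above 0 dB, the threshold is again of order $\kappa$, even under full caching.**

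***Index Terms*— Approximation threshold, caching, cloud radio access network (C-RAN), first-order algorithm, sparse multicast beamforming.**

## I. Introduction

IN a cache-enabled C-RAN, a base station (BS) can join the multicast of a content for free if it stores that content. Otherwise it must fetch the content over the backhaul. Tao *et al.* [2] formulated the resulting design as the minimization of backhaul cost plus transmit power under signal-to-interference-plus-noise ratio (SINR) constraints. To reach large networks, Li, Xia and Wu [1] moved the constraints into a quadratic penalty and analyzed the convergence of an alternating minimization (AM) algorithm to a critical point.

However, a critical point can be far from optimal. This raises two questions. What approximation ratio is possible for a given penalty parameter? Do caches, which are installed to save backhaul, also make the optimization easier?

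Existing results treat related problems. Single-group multicast beamforming is NP-hard [3], and semidefinite relaxation approximates it within $8K$ for $K$ users [4]. Joint node selection and beamforming has approximation bounds when there is one receiver [5]. For sparse least squares, the necessary enlargement of the support is essentially linear in the restricted condition number, under a small-set expansion hypothesis [6]. Rank-dependent ratios are known for sparse ridge regression [7]. To our knowledge, no approximation threshold is known for the problem of [1].

In this paper, we determine the threshold for one multicast group. Let $\kappa$ be the normalized penalty parameter and $\beta$ the cache coverage, both defined in Section II. For $g\sim\mathcal{CN}(0,1)$ and $\beta>0$, the threshold is

$$\Theta(\kappa,\beta)=\kappa\min_{t\ge0}\left\{\frac{t^2}{\beta(\kappa-1)}+\mathbb E\,(1-t|g|)_+^2\right\},\tag{1}$$

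and $\Theta(\kappa,0)=\kappa$. Thus, without caches, it is NP-hard to improve on the guarantee of the zero beamformer, whereas any fixed positive coverage lowers the threshold to order $\sqrt\kappa$. A first-order algorithm attains the leading term. With two groups and an SINR target above 0 dB, interference restores a threshold of order $\kappa$. These statements concern worst-case channels and the penalized cost.

Several ideas are borrowed. Gaussian rounding comes from [3], [4]. Optimizing an auxiliary potential is non-oblivious local search [12]. Second-order conditions serve as dual certificates in [13], and products of linear forms are optimized for the complex plank problem in [14]. Our reduction uses Smooth Label Cover [11], with the Gaussian test and list decoding of Briët, Regev and Saket [8]; see also [9], [10]. Those reductions project onto a global consistency subspace. We use a locally preconditioned averaging operator instead, which also lets us show that small clusters of uncached BSs deliver almost no signal.

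Section II states the model, and Section III develops the algorithms. Section IV proves the hardness results. Section V makes comparisons with earlier algorithms, and Section VI concludes.

## II. System Model and Problem Formulation

There are $N$ BSs with $L$ antennas each, and $K$ single-antenna users in $M$ groups. User $k$ belongs to group $m_k$ and has channel $\mathbf h_k\in\mathbb C^{NL}$, noise power $\sigma_k^2>0$ and SINR target $\gamma_{m_k}>0$. Group $m$ has beamformer $\mathbf w_m$, whose block at BS $n$ is $\mathbf w_{m,n}$. Using this block costs $\alpha_{m,n}$, which is zero if BS $n$ caches the content and equals the content's rate otherwise.

User $k$ meets its target exactly when $(\mathbf h_k^H\mathbf w_m)_m$ lies in

$$\mathcal C_k=\Big\{\mathbf y\in\mathbb C^M:\ |y_{m_k}|^2\ge\gamma_{m_k}\Big(\sum_{m\ne m_k}|y_m|^2+\sigma_k^2\Big)\Big\}.$$

After its auxiliary variables are minimized out, problem (4) of [1] is to minimize

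$$F=\sum_{m,n}\alpha_{m,n}\mathbb 1\{\mathbf w_{m,n}\ne\mathbf 0\}+\eta\sum_m\|\mathbf w_m\|^2+\rho\sum_k\operatorname{dist}^2\big((\mathbf h_k^H\mathbf w_m)_m,\mathcal C_k\big),\tag{2}$$

where $\eta,\rho>0$. Let $F^*$ denote the minimum.

Let $H_{\max}$ be the largest eigenvalue of $\sum_k\mathbf h_k\mathbf h_k^H$. An instance has *penalty level* $\kappa>1$ if

$$1+\rho H_{\max}/\eta\le\kappa .$$

Throughout, we write

$$r=\kappa-1,\qquad b_k=\sqrt{\gamma_{m_k}}\,\sigma_k,\qquad \Omega=\sum_kb_k^2 .$$

Multiply the beamformers by $\sqrt\eta$, the channels by $\sqrt{\rho/(r\eta)}$, and each $\sigma_k$ by $\sqrt{\rho/r}$. This puts (2) in the form

$$\eta=1,\qquad\rho=r,\qquad H_{\max}\le1,\tag{3}$$

which we assume in Sections II and III.

*Lemma 1: (Guarantee of the Zero Beamformer)* For any $M$, we have $F(\mathbf 0)=r\Omega$ and $F^*\ge r\Omega/\kappa$.

*Proof:* The first claim follows from $\operatorname{dist}(\mathbf 0,\mathcal C_k)=b_k$. For the second, put $\mathbf y_k=(\mathbf h_k^H\mathbf w_m)_m$. By (3), the power is at least $\sum_k\|\mathbf y_k\|^2$. Every $\mathbf y\in\mathcal C_k$ satisfies

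$$\|\mathbf y_k\|^2+r\|\mathbf y-\mathbf y_k\|^2\ge\frac r\kappa\|\mathbf y\|^2\ge\frac r\kappa b_k^2 .$$

Summing over $k$ proves the claim. ∎

For $M=1$, the penalty in (2) is $r\sum_k(b_k-|\mathbf h_k^H\mathbf w|)_+^2$. Let $\mathbf A$ have rows $\mathbf h_k^H$, and obtain $\mathbf A_c$ by zeroing the columns of the BSs that do not cache the content. The instance has *cache coverage* $\beta\in[0,1]$ if

$$\mathbf A_c\mathbf A_c^H\succeq\beta\,\mathbf G,\qquad\mathbf G\triangleq\mathbf A\mathbf A^H.\tag{4}$$

Let $\mathcal I(\kappa,\beta)$ be the class of single-group instances with penalty level $\kappa$ and coverage $\beta$. We call a vector or matrix *cached* if it is supported on the antennas of the caching BSs.

*Lemma 2: (Emulation by Caches)* If $\beta>0$, then for every $\mathbf w$ there is a cached $\mathbf d$ with $\mathbf A\mathbf d=\mathbf A\mathbf w$ and $\beta\|\mathbf d\|^2\le\|\mathbf w\|^2$.

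*Proof:* Take $\mathbf d=\mathbf A_c^\dagger\mathbf A\mathbf w$. By (4), the range of $\mathbf A$ lies in that of $\mathbf A_c$, and $\beta\mathbf A_c^\dagger\mathbf G(\mathbf A_c^\dagger)^H\preceq\mathbf I$. ∎

*Remark 1:* Suppose that each BS contributes at most $\tau\mathbf G$ to $\mathbf G$ and caches the content independently with probability $p$. The matrix Chernoff bound [15] then gives coverage $p/2$ with probability at least $1-Ke^{-p/(8\tau)}$.

Finally, define

$$e(t)=\mathbb E(1-t|g|)_+^2,\qquad\psi(x)=\min_{t\ge0}\{t^2/x+e(t)\},\qquad\psi(0)=1,$$

so that $\Theta=\kappa\psi(\beta r)$. Appendix A shows that, for $x>0$,

$$\sqrt{2/(3x)}-1/x\le\psi(x)\le\sqrt{2/(3x)}.\tag{5}$$

Hence $\Theta\sim\sqrt{2\kappa/(3\beta)}$ as $\beta\kappa\to\infty$.

## III. Proposed Algorithms

For $\beta=0$, Lemma 1 already gives the ratio $\Theta=\kappa$. This section treats $\mathcal I(\kappa,\beta)$ with $\beta>0$. Both algorithms return cached beamformers, but they are compared with an optimum $\mathbf w^*$ that may use any BS.

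### A. Gaussian Rounding: Attaining the Threshold

Consider the following convex problem, which can be written as a semidefinite program:

$$\begin{aligned}\min_{\mathbf X,\mathbf s,P}\quad&P+r\sum_kb_k^2(1-s_k)^2\\ \text{s.t.}\quad&\mathbf X\succeq\mathbf 0\text{ cached},\quad\mathbf h_k^H\mathbf X\mathbf h_k\ge b_k^2s_k^2,\quad0\le s_k\le1,\\&P\ge\beta\operatorname{tr}\mathbf X,\quad P\ge\sum_kb_k^2s_k^2 .\end{aligned}\tag{6}$$

Algorithm 1 rounds its solution after a scaling that depends only on $\kappa$ and $\beta$.

**TABLE I. Algorithm 1: Gaussian Rounding on the Caching BSs**

| Step | Operation |
|---|---|
| 1 | Find the minimizer $t_0$ of $t^2/(\beta r)+e(t)$ and set $t_1=\kappa t_0/r$. |
| 2 | Solve (6). |
| 3 | Output $\mathbf w\sim\mathcal{CN}(\mathbf 0,t_1^2\mathbf X)$. |

*Theorem 1: (Achievability)* On $\mathcal I(\kappa,\beta)$ with $\beta>0$, Algorithm 1 satisfies $\mathbb E F(\mathbf w)\le\Theta(\kappa,\beta)F^*$.

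*Proof:* Apply Lemma 2 to $\mathbf w^*$ to obtain $\mathbf d$. The point

$$\mathbf X=\mathbf d\mathbf d^H,\qquad s_k=\min\{1,|\mathbf h_k^H\mathbf w^*|/b_k\},\qquad P=\|\mathbf w^*\|^2$$

is feasible for (6). So the value of (6) is at most $F^*$.

Next, we show that

$$t_1^2s^2/\beta+r\,e(t_1s)\le\Theta\,[s^2+r(1-s)^2],\qquad0\le s\le1.\tag{7}$$

Put $x=\beta r$. Since $e'(0)<0$, we have $t_0>0$, and stationarity gives

$$t_0/x=\mathbb E\big[|g|(1-t_0|g|)_+\big].$$

The Cauchy–Schwarz inequality yields $t_0^2/x^2\le e(t_0)$, that is,

$$t_0^2(1+x)/x^2\le\psi(x).\tag{8}$$

At $s=r/\kappa$, both sides of (7) equal $r\psi(x)$ and have derivative zero. Moreover, $e''(t)=2\mathbb E[|g|^2\mathbb 1\{t|g|<1\}]\le2$. The second derivative of the left side is therefore at most

$$2t_1^2\Big(\frac1\beta+r\Big)=\frac{2\kappa^2t_0^2(1+x)}{xr}\le2\kappa^2\psi(x),$$

where we used $r\ge x$ and (8). The last expression is the second derivative of the right side. This proves (7). Taking $s=1$ also gives $t_1^2/\beta\le\Theta$.

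The output incurs no backhaul cost, and $e$ is nonincreasing. Consequently,

$$\begin{aligned}\mathbb EF(\mathbf w)&\le\frac{t_1^2}\beta\Big(P-\sum_kb_k^2s_k^2\Big)+\sum_kb_k^2\Big[\frac{t_1^2s_k^2}\beta+r\,e(t_1s_k)\Big]\\&\le\Theta\Big[P+r\sum_kb_k^2(1-s_k)^2\Big]\le\Theta F^*.\qquad∎\end{aligned}$$

By Markov's inequality, repeated sampling gives the ratio $\Theta+\varepsilon$ with high probability in polynomial time. Finite-precision errors can be absorbed into $\varepsilon$.

### B. A Smooth Potential: Avoiding the Semidefinite Program

Problem (6) is expensive in large networks. We now obtain the same leading term using only gradient evaluations. Define

$$\Psi(q)=\begin{cases}q-\frac89q^{3/2}+\frac14q^2,&0\le q\le1,\\[2pt]\frac{13}{36}+\frac16\ln q,&q>1.\end{cases}$$

This function is chosen so that

$$0\le q\Psi'(q)\le\tfrac16,\qquad(q\Psi'(q))'=(1-\sqrt q)_+^2\triangleq\ell(q).\tag{9}$$

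On cached vectors, put $q_k=|\mathbf h_k^H\mathbf w|^2/b_k^2$ and

$$J(\mathbf w)=\|\mathbf w\|^2-c\sum_kb_k^2\Psi(q_k),\qquad c=r\sqrt{\frac6{\beta\kappa}}.$$

The potential $J$ is twice continuously differentiable in the real and imaginary parts of $\mathbf w$. Let $P_0=c\,\Omega/6$.

*Theorem 2: (Guarantee at Second-Order Stationary Points)* Consider an instance in $\mathcal I(\kappa,\beta)$ with $\beta>0$, and let $\varepsilon\ge0$. If a cached $\mathbf w$ satisfies

$$\|\nabla J(\mathbf w)\|\le2\varepsilon\sqrt{P_0},\qquad\nabla^2J(\mathbf w)\succeq-2\varepsilon\mathbf I,\tag{10}$$

then

$$F(\mathbf w)\le\Big[1+(1+\varepsilon)^2\sqrt{2\kappa/(3\beta)}\Big]F^*.$$

*Proof:* We first bound the power. The derivative of $J$ in the direction $\mathbf w$ is

$$2\|\mathbf w\|^2-2c\sum_kb_k^2q_k\Psi'(q_k).$$

By (9) and (10), $\|\mathbf w\|^2\le P_0+\varepsilon\sqrt{P_0}\|\mathbf w\|$. Together with Lemma 1, this gives

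$$\|\mathbf w\|^2\le(1+\varepsilon)^2P_0\le(1+\varepsilon)^2\frac{c\kappa}{6r}F^*.\tag{11}$$

We next bound the penalty. Let $\mathbf d$ emulate $\mathbf w^*$ as in Lemma 2. The second derivatives of $J$ in the directions $\mathbf d$ and $i\mathbf d$ sum to the Laplacian of $\zeta\mapsto J(\mathbf w+\zeta\mathbf d)$ at zero. By (9), this sum is

$$4\|\mathbf d\|^2-4c\sum_k\ell(q_k)|\mathbf h_k^H\mathbf d|^2,$$

and by (10) it is at least $-4\varepsilon\|\mathbf d\|^2$. Set $c'=\beta c/(1+\varepsilon)$ and $\lambda_k=c'\ell(q_k)\le c'$. It follows that

$$\sum_k\lambda_k|\mathbf h_k^H\mathbf w^*|^2\le\|\mathbf w^*\|^2.$$

Therefore

$$F^*\ge\sum_k\min_{y\ge0}\{\lambda_ky^2+r(b_k-y)_+^2\}=\sum_k\frac{b_k^2\lambda_kr}{\lambda_k+r}\ge\frac{c'}{c'+r}\;r\sum_kb_k^2\ell(q_k).$$

The penalty at $\mathbf w$ is thus at most $(1+r/c')F^*$. Adding (11) and using

$$\frac{c\kappa}{6r}=\frac r{\beta c}=\sqrt{\frac\kappa{6\beta}}$$

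completes the proof. ∎

By (5), when $\kappa\ge2$ and $\varepsilon=0$, this ratio exceeds $\Theta$ by at most $1+2/\beta$.

### C. Complexity of the First-Order Algorithm

We use the following result of Jin *et al.* [16]. Suppose that the gradient and Hessian of a function have Lipschitz constants $L_1$ and $L_2$, and that the initial optimality gap is at most $\Delta$. For $\epsilon\le L_1^2/L_2$, perturbed gradient descent finds, with high probability, a point with gradient norm at most $\epsilon$ and Hessian at least $-\sqrt{L_2\epsilon}\,\mathbf I$. It needs $O(L_1\Delta/\epsilon^2)$ iterations, up to polylogarithmic factors.

The Hessian of $z\mapsto\Psi(|z|^2)$ is bounded and Lipschitz. Hence $J$ has $L_1=O(1+c)$ and $L_2=O(c/\min_kb_k)$. Since $\Psi(q)\le\sqrt q$, we also have $J(\mathbf 0)-\inf J\le c^2\Omega/4$.

Thus, for $\varepsilon>0$, condition (10) is reached in a number of iterations polynomial in $\kappa$, $1/\beta$, $1/\varepsilon$, $\Omega/\min_kb_k^2$ and $\log(NL)$. Each iteration costs $O(KNL)$, as in [1].

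## IV. Matching Hardness Results

The reductions use a linear map that encodes a 3SAT formula. For a finite set $V$ and $\mathbf z=(\mathbf z_v)_{v\in V}$ with $\mathbf z_v\in\mathbb C^R$, write $|||\mathbf z|||^2=\mathbb E_v\|\mathbf z_v\|_2^2$, where $v$ is uniform.

*Lemma 3: (Channel Construction)* For every $A\ge1$ and $\delta>0$, there are an integer $R$ and a polynomial-time algorithm with the following property. Given a 3SAT formula, it outputs sets $U,V$ and a rational linear map $T:(\mathbb C^R)^V\to(\mathbb C^R)^U$ such that:

- (a) $|||T\mathbf z|||\le|||\mathbf z|||$ for all $\mathbf z$.
- (b) If the formula is satisfiable, there is a $\mathbf z^\circ$ whose blocks are standard basis vectors such that each $(T\mathbf z^\circ)_u$ is within Euclidean distance $\delta$ of a standard basis vector.
- (c) If it is unsatisfiable and $|||\mathbf z|||^2\le A$, then $\mathbb E_u\|(T\mathbf z)_u\|_\infty\le\delta$.
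- (d) If it is unsatisfiable, $|||\mathbf z|||^2\le A$ and $\mathbb E_v\|\mathbf z_v\|_0\le A$, then $\mathbb E_u\|(T\mathbf z)_u\|_2\le\delta$.

*Proof:* See Appendix B. ∎

Property (d) will make every affordable cluster of uncached BSs ineffective. Property (c) will force the signal of the caching BSs to look Gaussian across users, through the next lemma. Let $\mathbb Z_4=\{\pm1,\pm i\}$.

*Lemma 4: (Gaussian Replacement)* Fix $A$, $d$ and a bounded continuous $\varphi:\mathbb C^d\to\mathbb R$. Let $\mathbf a_1,\dots,\mathbf a_R\in\mathbb C^d$ be random, with $\mathbb E\sum_j\|\mathbf a_j\|^2\le A$ and $\mathbb E\max_j\|\mathbf a_j\|\le\delta$. Independently of these, draw i.i.d. uniform $x_j\in\mathbb Z_4$ and i.i.d. $g_j\sim\mathcal{CN}(0,1)$. Then

$$\mathbb E\varphi\Big(\sum_jx_j\mathbf a_j\Big)-\mathbb E\varphi\Big(\sum_jg_j\mathbf a_j\Big)\to0\quad\text{as }\delta\to0,$$

uniformly in $R$ and in the law of the $\mathbf a_j$.

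*Proof:* Fix $\epsilon>0$. Outside an event of probability at most $\epsilon+\sqrt\delta$, we have $\sum_j\|\mathbf a_j\|^2\le A/\epsilon$ and $\max_j\|\mathbf a_j\|\le\sqrt\delta$. So it suffices to treat deterministic arrays with these bounds.

Any sequence of such arrays with $\delta\to0$ has a subsequence along which $\sum_j\mathbf a_j\mathbf a_j^H$ converges. Since $\mathbb Ex_j=\mathbb Ex_j^2=0$ and $\mathbb E|x_j|^2=1$, the Lindeberg–Feller theorem gives both sums the same Gaussian limit along that subsequence. This rules out any sequence violating the claim. ∎

Below, $o(1)$ tends to zero with $\delta$, uniformly over formulas and beamformers, while the other constants stay fixed.

*Theorem 3: (The Threshold Is Exact)* Fix rational $\kappa>1$ and $\beta\in[0,1]$. On $\mathcal I(\kappa,\beta)$, it is NP-hard to approximate $F^*$ within any constant factor smaller than $\Theta(\kappa,\beta)$. This holds with single-antenna BSs, equal noise powers, and exactly a fraction $\beta$ of the BSs caching the content.

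*Proof:* Choose a positive integer $\nu$ such that $\beta\nu$ is an integer, and fix a rational $\epsilon\in(0,1)$. Apply Lemma 3 with $A=\max\{1,\nu r/\epsilon\}$.

Create one BS for each $(v,a,j)\in V\times[R]\times[\nu]$. It caches the content exactly when $j\le\beta\nu$. A beamformer is then a tuple $\mathbf w^{(1)},\dots,\mathbf w^{(\nu)}\in(\mathbb C^R)^V$, whose average we denote by $\bar{\mathbf w}$.

Create one user for each $(u,\mathbf x)\in U\times\mathbb Z_4^R$, receiving $\mathbf x^T(T\bar{\mathbf w})_u$. Set

$$\gamma=\sigma_k=1,\qquad\eta=\frac1{\nu|V|},\qquad\rho=\frac rK,$$

and choose the bandwidth so that each uncached link costs $\epsilon\eta$. With $P=\frac1\nu\sum_j|||\mathbf w^{(j)}|||^2$, the cost is

$$F=\frac\epsilon\nu\sum_{j>\beta\nu}\mathbb E_v\|\mathbf w_v^{(j)}\|_0+P+r\,\mathbb E_{u,\mathbf x}\big(1-|\mathbf x^T(T\bar{\mathbf w})_u|\big)_+^2 .$$

By (a),

$$\mathbb E_{u,\mathbf x}|\mathbf x^T(T\bar{\mathbf w})_u|^2=|||T\bar{\mathbf w}|||^2\le P,$$

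which says that $\rho H_{\max}/\eta\le r$. The $\nu$ copies have identical channels, so (4) holds with equality. The instance therefore lies in $\mathcal I(\kappa,\beta)$.

*1) Satisfiable formula:* Take $\mathbf w^{(j)}=(r/\kappa)\mathbf z^\circ$ for all $j$. Every coordinate of $\mathbf x$ has modulus one. Hence (b) and the triangle inequality in $L^2$ give

$$F^*\le\epsilon+(r/\kappa)^2+r(1/\kappa+\delta)^2=r/\kappa+\epsilon+o(1).\tag{12}$$

*2) Unsatisfiable formula:* Consider an optimal beamformer. It satisfies $F\le F(\mathbf 0)=r$. Split $\bar{\mathbf w}=\mathbf z^c+\mathbf z^f$ into the contributions of the caching and fetching BSs. Then

$$|||\mathbf z^c|||^2\le\beta P\le A,\qquad|||\mathbf z^f|||^2\le P\le A,\qquad\mathbb E_v\|\mathbf z_v^f\|_0\le\nu r/\epsilon\le A.$$

By (d), $\mathbb E|\mathbf x^T(T\mathbf z^f)_u|\le\delta$. The function $(1-|y|)_+^2$ is 2-Lipschitz, so deleting $\mathbf z^f$ changes the penalty by at most $2r\delta$. If $\beta=0$, this already gives $F^*\ge r-o(1)$.

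If $\beta>0$, put $t_u=\|(T\mathbf z^c)_u\|_2$. By (a), $P\ge\mathbb E_ut_u^2/\beta$. By (c) and Lemma 4, the penalty is at least $r\,\mathbb E_ue(t_u)-o(1)$. Hence

$$F^*\ge r\,\mathbb E_u\Big[\frac{t_u^2}{\beta r}+e(t_u)\Big]-o(1)\ge r\psi(\beta r)-o(1).\tag{13}$$

The final bound in (13) thus holds for all $\beta$. Choosing first $\epsilon$ and then $\delta$ small makes its ratio to the bound in (12) arbitrarily close to $\kappa\psi(\beta r)=\Theta$. ∎

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorems 1 and 3 show that no efficient use of the backhaul improves the worst-case ratio on $\mathcal I(\kappa,\beta)$. The next theorem shows that the square-root gain from caching does not extend to interfering groups.

*Theorem 4: (Interference Restores Linear Hardness)* For every rational $\gamma>1$, there is $c_\gamma>0$ with the following property. For every rational $\kappa>1/c_\gamma$, it is NP-hard to approximate $F^*$ within $c_\gamma\kappa$ on instances with two groups, common SINR target $\gamma$, penalty level $\kappa$, and both contents cached at every BS.

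*Proof:* See Appendix C. ∎

By Lemma 1, this bound is tight up to the constant $c_\gamma$.

## V. Comparison With Existing Algorithms

The comparisons in this section are analytical. First, the AM algorithm does not have the guarantee of Theorem 2, even at stable limit points.

*Proposition 1: (A Stable Trap for AM)* For every $\kappa\ge2$, there is an instance in $\mathcal I(\kappa,1)$ with two antennas and three users such that, from a nonempty open set of initial beamformers, all iterates of [1, Algorithm 3] have cost at least $(\kappa/2)F^*$.

*Proof:* Under (3), let $\omega=e^{2\pi i/3}$ and take

$$\mathbf h_k^H\mathbf w=\frac{w_1/\sqrt r+\omega^kw_2}{\sqrt3},\qquad b_k=\frac1{\sqrt3},\qquad k=1,2,3.$$

Then $\sum_k\mathbf h_k\mathbf h_k^H=\operatorname{diag}(1/r,1)$. The point $(0,r/\kappa)$ attains the bound of Lemma 1, so $F^*=r/\kappa$.

Fix the common phase so that $w_1=\sqrt r\,s$ with $s$ real. Near $(s,w_2)=(1/2,0)$,

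$$F=\frac r2+2r\Big(s-\frac12\Big)^2+\Big(1+r-\frac r{2s}\Big)|w_2|^2+O(|w_2|^3).$$

Thus, near the circle $\{|w_1|=\sqrt r/2,\ w_2=0\}$, the quantity $F-r/2$ is at least a positive multiple of the squared distance to the circle.

The AM update is continuous near this circle, fixes each of its points, and does not increase $F$. A sufficiently small open sublevel neighborhood of the circle is therefore invariant. On it, $F\ge r/2=(\kappa/2)F^*$. ∎

Second, our threshold transfers to the classical problem with hard constraints.

*Corollary 1: (Conditioned Multicast Beamforming)* Fix a rational $\kappa>1$. Consider minimizing $\|\mathbf w\|^2$ subject to $|\mathbf h_k^H\mathbf w|\ge b_k$ for all $k$, where $\mathbf G$ is invertible with condition number at most $\kappa$. Every ratio above $\Theta(\kappa,1)$ is achievable in randomized polynomial time, and every smaller constant ratio is NP-hard.

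*Proof:* The least power that produces a received vector $\mathbf y$ is $\mathbf y^H\mathbf G^{-1}\mathbf y$. If $\mathbf G=\mathbf B\mathbf B^H+\lambda\mathbf I$ with $\lambda>0$, then

$$\mathbf y^H\mathbf G^{-1}\mathbf y=\min_{\mathbf z}\{\|\mathbf z\|^2+\lambda^{-1}\|\mathbf y-\mathbf B\mathbf z\|^2\}.\tag{14}$$

Take $\lambda=\lambda_{\min}(\mathbf G)$. Minimizing (14) over $|y_k|\ge b_k$ is an instance in $\mathcal I(\kappa,1)$. Theorem 1 supplies $\mathbf z$, and we let $\mathbf y$ be a feasible vector nearest to $\mathbf B\mathbf z$. The beamformer $\mathbf A^\dagger\mathbf y$ is feasible and has power at most $F(\mathbf z)$.

Conversely, take the instance of Theorem 3 with $\beta=\nu=1$. Write $\eta/\rho=p/q$ with polynomially bounded integers $p,q$. Give each user $pq$ additional antennas of gain $1/q$ that no other user hears. The Gram matrix becomes $\mathbf G+(\eta/\rho)\mathbf I$, whose condition number is at most $\kappa$. By (14), the minimum feasible power is $F^*/\eta$. ∎

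The ratio $\Theta(\kappa,1)\sim\sqrt{2\kappa/3}$ does not depend on $K$. It improves on the order-$K$ guarantee of [4] whenever $\kappa=o(K^2)$.

## VI. Conclusions

For one multicast group, the penalized sparse beamforming problem has worst-case approximation threshold exactly $\Theta(\kappa,\beta)$. Caching lowers this threshold from $\kappa$ to about $\sqrt{2\kappa/(3\beta)}$ when $\beta\kappa$ is large, and a first-order method attains that leading term. For two fully cached groups with a fixed SINR target above 0 dB, the threshold has order $\kappa$. Its exact constant is not determined here.

## Appendix A

Since $|g|^2$ is exponentially distributed,

$$e(t)=t^{-2}\int_0^1\ell(q)\exp(-q/t^2)\,dq.$$

Using $\int_0^1\ell(q)\,dq=1/6$ and $\int_0^1q\,\ell(q)\,dq=1/30$, we obtain

$$\frac1{6t^2}-\frac1{30t^4}\le e(t)\le\frac1{6t^2}.$$

The right inequality gives the upper bound in (5).

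For $t\ge1/2$, the left inequality gives $e(t)\ge1/(6(t^2+1))$. The same bound holds for $t\le1/2$, because Jensen's inequality gives $e(t)\ge(1-t)^2\ge1/4$. Therefore

$$\frac{t^2}x+e(t)\ge\frac{t^2+1}x+\frac1{6(t^2+1)}-\frac1x\ge\sqrt{\frac2{3x}}-\frac1x .$$

## Appendix B

We start from the standard Label Cover theorem [17]–[19]. For every $\zeta>0$, there are an integer $D$ and a polynomial-time reduction from 3SAT to biregular bipartite graphs $(U_0,V_0,E_0)$ with maps $\pi_e:[D]\to[D]$. A labeling $l$ satisfies the edge $e=(u,v)$ if $\pi_e(l_v)=l_u$. For a satisfiable formula, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\zeta$ of the edges.

**Smoothing.** Following [11], let $n=1/\mu$ be a large integer. Draw a uniform position $j\in[n]$, a uniform edge $e=(u_0,v_0)$, and independent uniform elements of $V_0$ for the other positions. Let $v\in V=V_0^n$ be the tuple with $v_0$ in position $j$. Let $u\in U$ be the same tuple with $u_0$ in that position. Both marginals are uniform.

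Labels lie in $[D]^n$, so $R=D^n$. The map $\pi_{uv}$ applies $\pi_e$ in position $j$ and the identity elsewhere. Perfect satisfiability is preserved. Soundness $\zeta$ is also preserved, as one sees by conditioning on $j$ and the other positions.

Every fiber of $\pi_{uv}$ has at most $D$ elements. Two labels that differ in some position can collide only if $j$ is that position. Hence

$$\Pr_{u|v}[\pi_{uv}(a)=\pi_{uv}(a')]\le\mu\qquad(a\ne a').\tag{15}$$

**The map $T$.** Let $\boldsymbol\Pi_{uv}$ send $\mathbf e_a$ to $\mathbf e_{\pi_{uv}(a)}$, so that $\|\boldsymbol\Pi_{uv}\|\le\sqrt D$. Define

$$\mathbf Q_v=\mathbb E_{u|v}\boldsymbol\Pi_{uv}^T\boldsymbol\Pi_{uv},\qquad\mathbf S_v=2(\mathbf I+\mathbf Q_v)^{-1},\qquad(T\mathbf z)_u=\mathbb E_{v|u}\boldsymbol\Pi_{uv}\mathbf S_v\mathbf z_v .$$

We have $\|\mathbf S_v\|\le2$ and $\mathbf S_v\mathbf Q_v\mathbf S_v=4\mathbf Q_v(\mathbf I+\mathbf Q_v)^{-2}\preceq\mathbf I$. Thus

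$$\mathbb E_{u|v}\|\boldsymbol\Pi_{uv}\mathbf S_v\mathbf z_v\|_2^2\le\|\mathbf z_v\|_2^2 .$$

Jensen's inequality gives (a), and also

$$\mathbb E_u\|(T\mathbf z)_u\|_2\le\mathbb E_v\|\mathbf z_v\|_2.\tag{16}$$

The matrix $\mathbf Q_v$ has unit diagonal, off-diagonal entries in $[0,\mu]$, and row sums at most $D$. Hence $\|(\mathbf Q_v-\mathbf I)\mathbf e_a\|_2^2\le\mu D$. Since $\mathbf S_v-\mathbf I=(\mathbf I+\mathbf Q_v)^{-1}(\mathbf I-\mathbf Q_v)$,

$$\|\boldsymbol\Pi_{uv}(\mathbf S_v-\mathbf I)\mathbf z_v\|_2\le D\sqrt\mu\,\|\mathbf z_v\|_1.\tag{17}$$

For a labeling that satisfies every edge, take $\mathbf z_v^\circ=\mathbf e_{l_v}$. Then (17) proves (b) as soon as $D\sqrt\mu\le\delta$.

**Proof of (c).** Fix $\theta\in(0,1)$. By (16), the blocks with $\|\mathbf z_v\|_2>1/\theta$ contribute at most $A\theta$. Set them to zero, and put $\mathbf y_v=\mathbf S_v\mathbf z_v$, so that $\|\mathbf y_v\|_2\le2/\theta$. The lists

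$$\mathcal L_v=\{a:|y_{v,a}|\ge\theta\},\qquad\mathcal L_v'=\{a:|y_{v,a}|\ge\theta/D\}$$

have sizes at most $4/\theta^4$ and $4D^2/\theta^4$, respectively.

Let $l_u$ index a largest coordinate of $(T\mathbf z)_u$. It suffices to bound $\mathbb E_{u,v}|(\boldsymbol\Pi_{uv}\mathbf y_v)_{l_u}|$. There are three cases.

1) The map $\pi_{uv}$ is not injective on $\mathcal L_v'$. By (15), this has probability at most $16\mu D^4/\theta^8$. The coordinate has modulus at most $2\sqrt D/\theta$.

2) The map is injective on $\mathcal L_v'$, and $l_u\in\pi_{uv}(\mathcal L_v)$. Labeling $v$ by a random element of $\mathcal L_v$ and applying soundness shows that this has probability at most $4\zeta/\theta^4$. The fiber over $l_u$ contains one element of $\mathcal L_v'$, so the modulus is at most $2/\theta+D(\theta/D)\le3/\theta$.

3) Otherwise, the fiber contains no element of $\mathcal L_v$ and at most one of $\mathcal L_v'$. The modulus is at most $2\theta$.

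For the original $\mathbf z$, we conclude that

$$\mathbb E_u\|(T\mathbf z)_u\|_\infty\le\delta_1\triangleq(A+2)\theta+\frac{12\zeta}{\theta^5}+\frac{32\mu D^5}{\theta^9}.\tag{18}$$

We can make $\delta_1$ arbitrarily small by choosing $\theta$, then $\zeta$ (which fixes $D$), and then $\mu$.

**Proof of (d).** Choose $\vartheta>0$ with $\sqrt2A\vartheta\le\delta/2$. At most a fraction $2A\vartheta^2$ of the blocks have $\|\mathbf z_v\|_2>1/\vartheta$ or $\|\mathbf z_v\|_0>1/\vartheta^2$. By (16) and the Cauchy–Schwarz inequality, they contribute at most $\delta/2$.

Set these blocks to zero to obtain $\mathbf z'$, which satisfies $\|\mathbf z_v'\|_1\le\vartheta^{-2}$. Put

$$\mathbf p_u=\mathbb E_{v|u}\boldsymbol\Pi_{uv}\mathbf z_v',\qquad\xi=D\sqrt\mu\,\vartheta^{-2}.$$

Then $\|\mathbf p_u\|_1\le\vartheta^{-2}$, and (17) gives $\|\mathbf p_u-(T\mathbf z')_u\|_2\le\xi$. Apply (18) to $\mathbf z'$ and use $\|\mathbf p_u\|_2^2\le\|\mathbf p_u\|_1\|\mathbf p_u\|_\infty$. This yields

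$$\mathbb E_u\|(T\mathbf z)_u\|_2\le\delta/2+\xi+\vartheta^{-1}\sqrt{\delta_1+\xi}.$$

The constant $\vartheta$ depends only on $A$ and $\delta$. Choosing $\theta$, $\zeta$ and $\mu$ small enough, in that order, therefore establishes (b), (c) and (d) together.

## Appendix C

Fix a rational $\chi>0$ with $\gamma\chi^2\le1/2$. Assume $\kappa\ge2$, and apply Lemma 3 with $A=r$.

Use two copies of the BS set $V\times[R]$, all caching both contents. For a beamformer $\mathbf w=(\mathbf w^{(1)},\mathbf w^{(2)})$, define

$$\mathbf a_u(\mathbf w)=\big((T\mathbf w^{(1)})_u,(T\mathbf w^{(2)})_u\big)\in\mathbb C^{2R}.$$

Let $\mathbf D_1=\operatorname{diag}(\mathbf I,\chi\mathbf I)$ and $\mathbf D_2=\operatorname{diag}(\chi\mathbf I,\mathbf I)$. For each $(u,\mathbf x,m)\in U\times\mathbb Z_4^{2R}\times\{1,2\}$, create a user in group $m$ whose channel maps $\mathbf w$ to $\mathbf x^T\mathbf D_m\mathbf a_u(\mathbf w)$.

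Set $\eta=1/|V|$, $\rho=r/K$ and $\sigma_k^2=1/\gamma$. By (a), the instance has penalty level $\kappa$. In terms of the desired signal $y$ and the interference $y'$, every user's constraint set is

$$\mathcal C=\{(y,y'):|y|^2\ge\gamma|y'|^2+1\}.$$

*1) Satisfiable formula:* Take $\mathbf w_1=(\sqrt2\mathbf z^\circ,\mathbf 0)$ and $\mathbf w_2=(\mathbf 0,\sqrt2\mathbf z^\circ)$. Every pair with moduli $(\sqrt2,\sqrt2\chi)$ lies in $\mathcal C$. By (b), $F^*\le4+4r\delta^2\le5$ for small $\delta$.

*2) Unsatisfiable formula:* At an optimum, the power term is at most $F(\mathbf 0)=r$. Truncate each squared distance at 1. By (c) and Lemma 4, replacing $\mathbf x$ with a standard complex Gaussian vector $\mathbf g$ changes the average truncated penalty by $o(1)$.

Fix $u$, and write $\mathbf p=\mathbf a_u(\mathbf w_1)$ and $\mathbf q=\mathbf a_u(\mathbf w_2)$. The two groups now receive

$$(y_1,y_1')=(\mathbf g^T\mathbf D_1\mathbf p,\ \mathbf g^T\mathbf D_1\mathbf q),\qquad(y_2,y_2')=(\mathbf g^T\mathbf D_2\mathbf q,\ \mathbf g^T\mathbf D_2\mathbf p).$$

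We claim that there is $c_0\in(0,1/8]$, depending only on $\gamma$ and $\chi$, such that

$$\sum_{m=1}^2\mathbb E\min\{1,\operatorname{dist}^2((y_m,y_m'),\mathcal C)\}\ge c_0.\tag{19}$$

If $\|\mathbf p\|^2+\|\mathbf q\|^2\le1/8$, then $|y_1|\le1/2$ with probability at least $1/2$. On that event the distance to $\mathcal C$ is at least $1/2$, so the sum is at least $1/8$.

Otherwise, note that $\sqrt\gamma|y'|-|y|$ is $\sqrt{1+\gamma}$-Lipschitz and nonpositive on $\mathcal C$. The sum in (19) is therefore at least

$$\Lambda(\mathbf p,\mathbf q)=\sum_{m=1}^2\mathbb E\min\Big\{1,\frac{(\sqrt\gamma|y_m'|-|y_m|)_+^2}{1+\gamma}\Big\}.$$

Scaling $(\mathbf p,\mathbf q)$ down cannot increase $\Lambda$, so we may assume $\|\mathbf p\|^2+\|\mathbf q\|^2=1/8$. The value of $\Lambda$ is a continuous function of two $2\times2$ Gram matrices, those of the first halves and of the second halves of $\mathbf p,\mathbf q$. Pairs of positive semidefinite matrices with total trace $1/8$ form a compact set independent of $R$. It thus suffices to show that $\Lambda$ never vanishes there.

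If $\Lambda=0$, then $\sqrt\gamma|y_1'|\le|y_1|$ almost surely. For a jointly circular Gaussian pair, this forces $y_1'=\lambda y_1$ with $|\lambda|\le\gamma^{-1/2}$, since any nonzero component independent of $y_1$ is unbounded. As $\mathbf D_1$ is invertible, $\mathbf q=\lambda\mathbf p$. Likewise, $\mathbf p=\lambda'\mathbf q$ with $|\lambda'|\le\gamma^{-1/2}$. Because $\gamma>1$, both vectors vanish, which is a contradiction. This proves (19).

Averaging (19) over $u$ gives

$$F^*\ge rc_0/2-o(1)\ge\kappa c_0/4-o(1).$$

Comparing with the satisfiable case proves Theorem 4 with $c_\gamma=c_0/21$.
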